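# How Many Hypotheses Does a Pose Graph Need? Orientation Estimation within a Logarithmic Factor of the Optimal Noise

Claude

*Autonomous unpublished manuscript*

*Abstract*—A multi-hypothesis orientation estimator lists candidate values for the integer wraparounds of a pose graph, so that the true values appear in the list with prescribed confidence. This paper asks how short the list can be. For orientations in SO(2) and independent wrapped Gaussian noise of known variances, we give an answer for every connected graph, up to a logarithmic factor in the noise level. A polynomial-time procedure builds a cycle basis from effective resistances and computes a number $\Phi$. A search along this basis returns at most $\Phi$ hypotheses with confidence $1-\eta$, for any $\eta\le 1/2$. If the standard deviations of the $m$ measurements are multiplied by $7\ln(m/\eta)$, then every estimator with that confidence needs an expected number of at least $(1-\eta)^2\Phi$ hypotheses for some true orientations, whatever its running time. The same construction determines how accurately the relative orientation of any two nodes can be estimated, up to the same factor in the noise and an additive $O(\eta)$ in the expected cosine of the error. We also exhibit graphs on which the MOLE2D algorithm of Carlone and Censi, run with a minimum cycle basis, needs $2^{\Omega(m^{1/3})}$ hypotheses while one suffices.

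## I. INTRODUCTION

Relative orientation measurements are known only modulo $2\pi$. Carlone and Censi [1] showed that this ambiguity is described by an integer vector $\gamma^\circ$, with one entry for each of the $\ell$ independent cycles of the pose graph. Once $\gamma^\circ$ is known, orientation estimation is a linear problem. Since the data may not determine $\gamma^\circ$, their algorithm MOLE2D returns a set $\Gamma$ that contains it with a given probability.

Such a guarantee is useful only if $\Gamma$ is small. In the experiments of [1], the size of $\Gamma$ on a single dataset ranges from $16$ to more than $10^{100}$, depending on the cycle basis. This raises a question. *How many hypotheses are forced by the graph and the noise, and can an efficient algorithm come close to that number?*

We answer it up to a logarithmic factor in the noise. From each node we grow a subgraph as in Dijkstra's algorithm, using effective resistance inside the current subgraph in place of distance. The cycles closed along the way give a basis and *levels* $\tau_1\le\dots\le\tau_\ell$. Put

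$$\Phi(\tau)=\prod_{i=1}^{\ell}\max\Big\{1,\sqrt{\tau_i/\tau}\Big\}. \tag{1}$$

Let the graph have $m$ edges, and let $0<\eta\le1/2$ and $L=\ln(m/\eta)$. Under independent wrapped Gaussian noise, the least number $N$ of hypotheses that achieves confidence $1-\eta$ satisfies

$$(1-\eta)^2\,\Phi(24L)\ \le\ N\ \le\ \Phi\Big(\frac{\pi^2}{16L}\Big).$$

The upper bound is achieved by an explicit search. The lower bound holds for all estimators. The same subgraphs also tell us which relative orientations can be estimated, and with what error.

*Related work in robotics*: In the linear model, the variance of a relative estimate is an effective resistance [2], and the Cramér–Rao bounds for rotations have the same form [3]. These bounds do not see wraparounds. They can tend to zero on graphs where no estimator does appreciably better than a random guess (Section VII-B). Semidefinite relaxations certify a maximum likelihood estimate at low noise [4], with near-optimal guarantees on the complete graph [5]. They do not address how many alternatives must be kept when the data are ambiguous.

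*Related work in other fields*: Integer ambiguities also occur in satellite positioning [6] and on interferometric graphs [7]. The search that we use is the standard sequential one [6], [8], [9]. Our way of extracting a basis from candidate cycles follows Horton [10].

For a general lattice, the reverse Minkowski theorem [11] estimates Gaussian sums up to a logarithmic factor in scale. That estimate involves the determinants of all sublattices, and no polynomial-time version is known.

For individual orientations, estimators built from random paths succeed on Euclidean grids of dimension at least three [12], [13], and percolation gives impossibility results [14]. We know of no earlier bounds, for the list size or for individual orientations, that match within a polylogarithmic factor in the noise on all graphs.

Our lower bounds rest on known correlation inequalities for the XY and Villain spin models [15]–[20]. Each is credited where it is stated, and is proved in the form that we need.

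*Paper outline*: Section II fixes notation and Section III states the two estimation problems. Section IV constructs the basis and the list. Section V shows that a Gaussian integer flow is confined to the cycles of the grown subgraphs. Section VI deduces the main results, Theorems 12 and 13. Section VII gives examples.

*Relation with previous work*: The measurement model and the reduction to $\gamma^\circ$ come from [1]. That paper proves that a minimum cycle basis minimizes the trace of the covariance of the real-valued estimate of $\gamma^\circ$, and infers that it minimizes the expected number of hypotheses. Section VII-A shows that the resulting list can be exponentially longer than necessary. The contributions here are the levels $\tau_i$, the two-sided bounds that they give, and this example.

## II. PRELIMINARIES

### A. Flows and effective resistance

Let $G$ be a connected graph with nodes $0,\dots,n$ and $m$ arbitrarily directed edges. Parallel edges are allowed and self-loops are not. We assume $\ell=m-n\ge1$. Edge $e$ has a variance $r_e=\sigma_e^2>0$, which we also regard as its resistance. Put $P=\operatorname{diag}(r_e)$ and $\|f\|_P^2=f^{\mathsf T}Pf$.

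Let $A$ be the incidence matrix, with all $n+1$ rows. The *divergence* of $f\in\mathbb R^m$ is its net inflow, $\operatorname{div}f=Af$. A walk is identified with the vector of its signed traversal counts. For nodes $a,b$ we write $q_{ab}=\mathbf 1_a-\mathbf 1_b$.

For a subgraph $H$, let $\operatorname{Cyc}(H)$ be the space of real flows supported on $H$ with zero divergence. The *flow lattice* is $\mathcal F=\operatorname{Cyc}(G)\cap\mathbb Z^m$. We fix the fundamental cycle basis matrix $C$ of a spanning tree. Then $C^{\mathsf T}\mathbb Z^\ell=\mathcal F$, $C\mathbb Z^m=\mathbb Z^\ell$, and the integer kernel of $C$ is $A^{\mathsf T}\mathbb Z^{n+1}$.

For connected $H$, the *effective resistance* $R_H(a,b)$ is the least value of $\|f\|_P^2$ over flows in $H$ with divergence $q_{ab}$. The minimizer, called the electrical flow, is $P$-orthogonal to $\operatorname{Cyc}(H)$. Effective resistance is a metric and does not increase when edges are added [21].

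### B. Gaussian sums over lattices

Let $\mathcal L$ be a lattice of rank $d$ with dual $\mathcal L^*$, and let $x$ lie in its span. Poisson summation gives

$$\sum_{f\in\mathcal L}e^{-s^2\|f+x\|^2/2}=\frac{(2\pi)^{d/2}}{s^d\det\mathcal L}\sum_{g\in\mathcal L^*}e^{-2\pi^2\|g\|^2/s^2}\cos\big(2\pi\langle g,x\rangle\big). \tag{2}$$

We use two consequences.

- **(P1)** The left side is largest at $x=0$.
- **(P2)** The function $s\mapsto s^d\sum_{f\in\mathcal L}e^{-s^2\|f\|^2/2}$ is nondecreasing.

## III. PROBLEM STATEMENT

The unknown orientations are $\theta^\circ_1,\dots,\theta^\circ_n\in(-\pi,\pi]$, with $\theta_0^\circ=0$. We observe

$$\check\delta=A^{\mathsf T}\theta^\circ+\epsilon+2\pi k^\circ\in(-\pi,\pi]^m,\qquad \epsilon\sim\mathcal N(0,s^2P), \tag{3}$$

where $k^\circ\in\mathbb Z^m$ performs the wrapping. The *noise level* $s$ is known, and equals $1$ unless we say otherwise. We do not assume that the variances are small. The *wraparound vector* is $\gamma^\circ=Ck^\circ$. Estimators may be randomized and may have any running time.

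**Problem 1** (Number of hypotheses). *An estimator $\Gamma(\check\delta)\subset\mathbb Z^\ell$ has confidence $\alpha$ if $\mathbb P(\gamma^\circ\in\Gamma)\ge\alpha$ for every $\theta^\circ$. Find $N_\alpha(s)$, the infimum of $\sup_{\theta^\circ}\mathbb E|\Gamma|$ over such estimators at noise level $s$.*

**Problem 2** (Accuracy of a relative orientation). *For distinct nodes $a,t$, find*

$$Q(a,t)=\sup_{\hat\phi}\ \inf_{\theta^\circ}\ \mathbb E\cos\big(\hat\phi(\check\delta)-(\theta_t^\circ-\theta_a^\circ)\big).$$

A uniform guess has expected cosine $0$. A Gaussian error of variance $\rho$ has expected cosine $e^{-\rho/2}$.

Throughout, we fix $0<\eta\le1/2$ and put

$$L=\ln\frac m\eta,\qquad \tau^-=\frac{\pi^2}{16L},\qquad \tau^+=24L. \tag{4}$$

Note that $\tau^+/\tau^-\le(7L)^2$. The word *posterior* always refers to the uniform prior on $\theta^\circ$.

## IV. A CYCLE BASIS GROWN BY RESISTANCE

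### A. Growth from a root

Fix a root $a$, and start from the subgraph $H$ consisting of $a$ alone. An edge $e\notin H$ with an endpoint $u$ in $H$ has *key*

$$R_H(a,u)+r_e.$$

If both endpoints are in $H$, we take the smaller of the two values. Each step adds an edge of least key to $H$, with ties broken by a fixed order. We continue until $H=G$.

The *level* of a step is the largest key used up to and including that step. Let $S_a(\tau)$ be the subgraph obtained after all steps of level at most $\tau$, and define

$$W(\tau)=\sum_{a}\operatorname{Cyc}\big(S_a(\tau)\big).$$

**Lemma 1** (Properties of the growth). *Let $S=S_a(\tau)$.*

1) *Every node $v$ of $S$ has $R_S(a,v)\le\tau$.*
2) *If an edge $e\notin S$ has an endpoint $u$ in $S$, then $R_S(a,u)+r_e>\tau$.*
3) *Suppose a step of level $\lambda$ adds an edge $e$ whose endpoints are both in $H$. Any circuit $c$ of $H+e$ through $e$ has squared $P$-distance at most $2\lambda$ from $\operatorname{Cyc}(H)$.*

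*Proof:* When a node is added, its resistance to $a$ equals the key of that step. Later steps cannot increase it, which proves 1). The first step of level greater than $\tau$ has key greater than $\tau$, and that key is the least available. This proves 2).

For 3), let $u$ be the endpoint that realizes the key and let $v$ be the other one. The coset $c+\operatorname{Cyc}(H)$ consists of the flows that send one unit through $e$ and return it through $H$. Hence the squared distance is

$$r_e+R_H(u,v)\le\big(r_e+R_H(a,u)\big)+R_H(a,v)\le2\lambda. \qquad∎$$

### B. The basis

**Algorithm 1**: RESISTANCE-BASIS

1. Run the growth from every root. Whenever a step adds an edge $e$ whose endpoints are both in $H$, record a circuit of $H+e$ through $e$, together with the level of the step.
2. Sort the recorded circuits by level, preserving the order of those that come from the same root.
3. Keep each circuit that is linearly independent of those before it.
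4. Return the kept circuits $c_1,c_2,\dots$ and their levels $\tau_1\le\tau_2\le\cdots$.

The algorithm uses polynomially many arithmetic operations and does not look at the measurements. Let

$$b_i=c_i-\sum_{j<i}\mu_{ij}c_j$$

be the component of $c_i$ that is $P$-orthogonal to $c_1,\dots,c_{i-1}$.

**Lemma 2** (Conditional variances). *Algorithm 1 returns $\ell$ circuits. Those with $\tau_i\le\tau$ form a basis of $W(\tau)$, and $\|b_i\|_P^2\le2\tau_i$ for every $i$.*

*Proof:* At any time in a growth, the circuits recorded so far from that root span $\operatorname{Cyc}(H)$. This gives the first two claims. It also shows that the span of $c_1,\dots,c_{i-1}$ contains $\operatorname{Cyc}(H)$, where $H$ is the subgraph just before $c_i$ was recorded. Now apply part 3) of Lemma 1. ∎

These levels define $\Phi$ in (1). Changing the noise level from $1$ to $s$ multiplies every key by $s^2$. It therefore replaces $S_a(\tau)$, $W(\tau)$ and $\Phi(\tau)$ by $S_a(\tau/s^2)$, $W(\tau/s^2)$ and $\Phi(\tau/s^2)$.

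### C. The list

Put $w_i^\circ=c_i\cdot k^\circ\in\mathbb Z$. Since $c_i$ has zero divergence, (3) gives

$$c_i\cdot\check\delta-2\pi w_i^\circ=c_i\cdot\epsilon. \tag{5}$$

**Algorithm 2**: SEQUENTIAL-LIST

1. Start with the empty sequence. For $i=1,\dots,\ell$, extend each surviving sequence $(w_1,\dots,w_{i-1})$ by every integer $w_i$ such that
$$\Big|y_i-\sum_{j<i}\mu_{ij}y_j\Big|\le2\sqrt{L\tau_i},\qquad\text{where } y_j=c_j\cdot\check\delta-2\pi w_j .$$
2. Let $U$ be the invertible integer matrix such that $UC$ has rows $c_1,\dots,c_\ell$. Return the set $\Gamma$ of vectors $U^{-1}w$ that are integral, where $w$ ranges over the survivors.

The test in the last step is needed because the $c_i$ may generate a proper sublattice of $\mathcal F$.

**Proposition 3** (Size and confidence). *Algorithm 2 has confidence $1-\eta$. It always returns at most $\Phi(\tau^-)$ hypotheses, and it uses $\operatorname{poly}(m)\,\Phi(\tau^-)$ arithmetic operations.*

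*Proof:* By (5), the expression tested at stage $i$ for the true sequence $w^\circ$ is $b_i\cdot\epsilon$. This is a centered Gaussian of variance at most $2\tau_i$. It fails the test with probability at most $e^{-L}=\eta/m$. Hence the event

$$\mathcal E=\big\{|b_i\cdot\epsilon|\le2\sqrt{L\tau_i}\ \text{ for all }i\big\}$$

has probability at least $1-\eta$. On $\mathcal E$ the sequence $w^\circ=U\gamma^\circ$ survives.

The admissible values of $w_i$ lie in an interval of length $x_i=\frac12\sqrt{\tau_i/\tau^-}$. Such an interval contains at most $\lfloor x_i\rfloor+1\le\max\{1,2x_i\}$ integers. So no stage has more than $\Phi(\tau^-)$ survivors. ∎

## V. CONFINEMENT OF GAUSSIAN INTEGER FLOWS

To obtain lower bounds, we must show that little information crosses the boundary of $S_a(\tau)$ when $\tau$ is large. This section proves that in terms of integer flows.

For a connected weighted graph $H$ and an integer vector $q$ on its nodes with zero sum, define

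$$Z_H(q)=\sum_{\substack{f\text{ integer flow in }H\\ \operatorname{div}f=q}}e^{-\|f\|_P^2/2},\qquad z_H(q)=\frac{Z_H(q)}{Z_H(0)}.$$

The *Gaussian flow* on $H$ is the random integer flow with zero divergence whose probability is proportional to $e^{-\|f\|_P^2/2}$.

### A. Four known inequalities

The first is the Villain form of the spin-wave bound of McBryan and Spencer [15].

**Lemma 4** (Resistance bound). *We have $z_H(q)\le1$ for every $q$, and $z_H(q_{ab})\le e^{-R_H(a,b)/2}$.*

*Proof:* Let $F$ be the real flow of least norm with divergence $q$. The integer flows with divergence $q$ are the vectors $F+x+f$, where $x\in\operatorname{Cyc}(H)$ is fixed and $f$ runs through the flow lattice of $H$. Since $F$ is orthogonal to $\operatorname{Cyc}(H)$, (P1) gives $z_H(q)\le e^{-\|F\|_P^2/2}$. ∎

The second is the Villain form of an inequality of Messager, Miracle-Solé and Pfister [16]. A version for general lattices appears in [17].

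**Lemma 5** (Posterior bound). *For every $\check\delta$ and every integer $q$ with zero sum,*

$$\big|\mathbb E[e^{\mathrm i q\cdot\theta^\circ}\mid\check\delta]\big|\le z_G(q).$$

*Proof:* Expand each wrapped Gaussian in its Fourier series. The posterior density is then proportional to $\sum_{f\in\mathbb Z^m}e^{-\|f\|_P^2/2}e^{\mathrm i f\cdot(\check\delta-A^{\mathsf T}\theta)}$. So the expectation equals $Y(q)/Y(0)$, where

$$Y(q)=\sum_{\operatorname{div}f=q}e^{-\|f\|_P^2/2}e^{\mathrm i f\cdot\check\delta},\qquad Y(0)>0 .$$

For real $\beta$ we have

$$Z_G(q)Y(0)-Z_G(0)\operatorname{Re}\big(e^{\mathrm i\beta}Y(q)\big)=\sum_{\substack{\operatorname{div}f=q\\ \operatorname{div}g=0}}e^{-(\|f\|_P^2+\|g\|_P^2)/2}\big[\cos(g\cdot\check\delta)-\cos(f\cdot\check\delta+\beta)\big].$$

Substitute $x=f+g$ and $y=f-g$. These range over all pairs of integer flows with divergence $q$ that are congruent modulo $2$. The summand becomes $2h(x)h(y)$, where

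$$h(x)=e^{-\|x\|_P^2/4}\sin\frac{x\cdot\check\delta+\beta}{2}.$$

Grouping by residue class modulo $2$ gives a sum of squares, so the expression is nonnegative. Since $\beta$ is arbitrary, the claim follows. ∎

The third is a form of the Lieb–Rivasseau inequality [18], [19]. The fourth follows from the loop formula of van Engelenburg and Lis [20, Lemma 8]. Both are proved in the Appendix.

**Lemma 6** (Separation). *Let $H$ be a connected subgraph of a connected weighted graph $G'$, and let $a$ be a node of $H$. Let $B$ be a set of nodes of $H$, with $a\notin B$, that contains every node of $H$ incident to an edge outside $H$. Suppose that $q(a)\ge1$ and that $q$ vanishes at all nodes of $H$ outside $B\cup\{a\}$. Then*

$$z_{G'}(q)\le\sum_{b\in B}z_H(q_{ab}).$$

**Lemma 7** (Loops). *Let $\mathcal P$ be a set of pairs of distinct nodes of a connected weighted graph $G'$. With probability at least*

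$$1-2\sum_{(a,b)\in\mathcal P}z_{G'}(2q_{ab}),$$

*the Gaussian flow on $G'$ is a sum of closed walks, none of which visits both members of a pair in $\mathcal P$.*

### B. Application to the grown subgraphs

Let $G'$ be obtained by dividing each edge $e$ of $G$ into three edges of variance $r_e/3$. Flows with zero divergence at the new nodes correspond to flows on $G$ and have the same norm. Thus $G$ and $G'$ have the same Gaussian flow, and $z_{G'}(q)=z_G(q)$ when $q$ is supported on the original nodes.

Fix $a$ and $\tau$, and put $S=S_a(\tau)$. Form a subgraph $H_a$ of $G'$ as follows. Start with the subdivided copy of $S$. For each edge $e\notin S$ and each endpoint $u$ of $e$ that lies in $S$, add the third of $e$ adjacent to $u$. Call the far end of this piece a *tip*, and let $B_a$ be the set of tips.

There are at most $2m$ tips, and they are the only nodes of $H_a$ incident to edges outside $H_a$. By part 2) of Lemma 1, every tip $b$ satisfies

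$$R_{H_a}(a,b)=R_S(a,u)+r_e/3>\tau/3 .$$

Lemma 4 now gives

$$\sum_{b\in B_a}z_{H_a}(q_{ab})\le2m\,e^{-\tau/6}. \tag{6}$$

**Proposition 8** (Confinement of correlations). *Let $t\ne a$ be a node of $G$, and let $S=S_a(\tau)$.*

1) *If $t\in S$, then $z_G(q_{at})\le e^{-R_S(a,t)/2}+2me^{-\tau/6}$.*
2) *If $t\notin S$, then $z_G(jq_{at})\le2me^{-\tau/6}$ for every integer $j\neq0$.*

*Proof:* For 1), apply Lemma 6 to $H_a$ with $B=B_a\cup\{t\}$. Then use (6) and Lemma 4, noting that $R_{H_a}(a,t)=R_S(a,t)$. For 2), we may assume $j\ge1$, since $z_G(-q)=z_G(q)$. Apply Lemma 6 with $B=B_a$ and use (6). ∎

**Proposition 9** (Confinement of flows). *The Gaussian flow on $G$ lies in $W(\tau)$ with probability at least $1-8(n+1)m^2e^{-\tau/6}$.*

*Proof:* Let $\mathcal P$ consist of the pairs $(a,b)$ with $a$ a node of $G$ and $b\in B_a$. There are at most $2m(n+1)$ such pairs. For each of them, Lemma 6 and (6) give $z_{G'}(2q_{ab})\le2me^{-\tau/6}$.

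By Lemma 7, with the stated probability the flow is a sum of closed walks in $G'$, none of which visits both an original node $a$ and a tip in $B_a$. A walk of this kind that visits $a$ never leaves the subdivided copy of $S_a(\tau)$. Its flow therefore lies in $\operatorname{Cyc}(S_a(\tau))$. A closed walk that visits no original node stays inside one edge of $G$ and has zero flow. Hence the sum lies in $W(\tau)$. ∎

## VI. NEAR-OPTIMALITY AMONG ALL ESTIMATORS

### A. The number of hypotheses

Define

$$\vartheta(s)=\sum_{g\in\mathbb Z^\ell}\exp\Big(-\frac{2\pi^2}{s^2}\,g^{\mathsf T}(CPC^{\mathsf T})^{-1}g\Big)\ \ge1 .$$

The next lemma is a standard property of discrete Gaussian distributions.

**Lemma 10** (No hypothesis is too likely). *We have $N_\alpha(s)\ge\alpha\,\vartheta(s)$.*

*Proof:* By scaling we may take $s=1$. Under the uniform prior, the joint density of $(\theta^\circ,k^\circ,\check\delta)$ is proportional to

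$$\exp\Big(-\tfrac12\|\check\delta-A^{\mathsf T}\theta^\circ-2\pi k^\circ\|^2_{P^{-1}}\Big).$$

Summing over the $k^\circ$ with $Ck^\circ=\gamma$ extends the integral over $\theta^\circ$ from $(-\pi,\pi]^n$ to $\mathbb R^n$. This Gaussian integral shows that the posterior of $\gamma^\circ$ is

$$p(\gamma)\propto e^{-\|\gamma-\hat\gamma\|_*^2/2},\qquad \hat\gamma=\frac{C\check\delta}{2\pi},\qquad \|g\|_*^2=4\pi^2g^{\mathsf T}(CPC^{\mathsf T})^{-1}g$$

(compare [1, Lemma 10]). Pairing $g$ with $-g$, we obtain for every $\gamma$

$$\frac1{p(\gamma)}=\sum_g\frac{p(\gamma+g)}{p(\gamma)}=\sum_ge^{-\|g\|_*^2/2}\cosh\langle g,\gamma-\hat\gamma\rangle_*\ \ge\vartheta(1).$$

So an estimator with confidence $\alpha$ satisfies $\alpha\le\mathbb P(\gamma^\circ\in\Gamma)\le\mathbb E|\Gamma|/\vartheta(1)$ under the uniform prior. The supremum of $\mathbb E|\Gamma|$ over $\theta^\circ$ is at least this average. ∎

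We now show that every dimension missing from $W$ makes $\vartheta$ grow with the noise.

**Lemma 11** (Growth with the noise level). *Let $0<s\le s'$ and $d=\dim W(\tau^+/s^2)$. Then*

$$\vartheta(s')\ge\Big(1-\frac\eta\ell\Big)\Big(\frac{s'}{s}\Big)^{\ell-d}\vartheta(s).$$

*Proof:* For a lattice $\mathcal L\subset\mathcal F$, write $M_s(\mathcal L)=\sum_{f\in\mathcal L}e^{-s^2\|f\|_P^2/2}$. By (2),

$$\vartheta(s)=\kappa\,s^\ell M_s(\mathcal F),$$

where $\kappa>0$ does not depend on $s$.

Let $\mathcal L=\mathcal F\cap W(\tau^+/s^2)$. This lattice has rank $d$, because $W(\tau^+/s^2)$ is spanned by circuits. Apply Proposition 9 with variances $s^2r_e$ and threshold $\tau^+$. We have $\ell(n+1)\le(m+1)^2/4\le m^2$, so the failure probability is at most

$$8(n+1)m^2(\eta/m)^4\le8\eta^4/\ell\le\eta/\ell .$$

In other words, $M_s(\mathcal L)\ge(1-\eta/\ell)M_s(\mathcal F)$. By (P2),

$$M_{s'}(\mathcal F)\ge M_{s'}(\mathcal L)\ge(s/s')^dM_s(\mathcal L)\ge(1-\eta/\ell)(s/s')^dM_s(\mathcal F).$$

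Multiply by $\kappa(s')^\ell$. ∎

**Theorem 12** (Optimal number of hypotheses). *Consider the model (3) on any connected graph with $\ell\ge1$. Let $0<\eta\le1/2$, and let $\tau^\pm$ be as in (4). For every $s>0$ and $0<\alpha\le1-\eta$,*

$$\alpha(1-\eta)\,\Phi(\tau^+/s^2)\ \le\ N_\alpha(s)\ \le\ \Phi(\tau^-/s^2).$$

*In particular, the list returned by Algorithm 2 at noise level $1$ always satisfies*

$$|\Gamma|\le(1-\eta)^{-2}\,N_{1-\eta}(7L).$$

*Proof:* By scaling, it suffices to prove the first claim for $s=1$. The upper bound is Proposition 3.

For the lower bound, put $u_0=1$ and $u_i=\min\{1,\sqrt{\tau^+/\tau_i}\}$. This sequence is nonincreasing. We claim that

$$\vartheta(u_{i-1})\ge\Big(1-\frac\eta\ell\Big)\Big(\frac{u_{i-1}}{u_i}\Big)^{\ell-i+1}\vartheta(u_i),\qquad i=1,\dots,\ell. \tag{7}$$

This is trivial if $u_i=u_{i-1}$. Otherwise, every $s\in(u_i,u_{i-1}]$ satisfies $\tau^+/s^2<\tau_i$. By Lemma 2, $\dim W(\tau^+/s^2)\le i-1$. Apply Lemma 11 with $s'=u_{i-1}$ and let $s\downarrow u_i$ to get (7).

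Now multiply the inequalities (7). Each $u_i$ with $i\ge1$ appears with total exponent $-1$. Since $\vartheta(u_\ell)\ge1$, we obtain

$$\vartheta(1)\ge\Big(1-\frac\eta\ell\Big)^\ell\prod_{i=1}^\ell u_i^{-1}\ge(1-\eta)\,\Phi(\tau^+).$$

Lemma 10 completes the lower bound.

The last claim follows from Proposition 3, because $\Phi$ is nonincreasing and $\tau^+/(7L)^2\le\tau^-$. ∎

### B. The accuracy of each relative orientation

Define

$$\rho_\tau(a,t)=\begin{cases}R_{S_a(\tau)}(a,t)&\text{if }t\in S_a(\tau),\\ \infty&\text{otherwise.}\end{cases}$$

This is the variance that the linear model would predict if all measurements outside $S_a(\tau)$ were discarded.

**Theorem 13** (Optimal accuracy). *Under the assumptions of Theorem 12, at noise level $1$, all distinct nodes $a,t$ satisfy*

$$e^{-\rho_{\tau^-}(a,t)/2}-2\eta\ \le\ Q(a,t)\ \le\ e^{-\rho_{\tau^+}(a,t)/2}+\eta .$$

*The lower bound is achieved by a polynomial-time estimator. Moreover, if $t\notin S_a(\tau^+)$, then for every $\check\delta$ each nonconstant Fourier coefficient of the posterior of $\theta_t^\circ-\theta_a^\circ$ has modulus at most $\eta$.*

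*Proof:* For any estimator, the posterior mean of the cosine of its error is at most $|\mathbb E[e^{\mathrm i(\theta_t^\circ-\theta_a^\circ)}\mid\check\delta]|$. Since $2me^{-\tau^+/6}\le\eta$, the upper bound and the last claim follow from Lemma 5 and Proposition 8.

For the lower bound, let $S=S_a(\tau^-)$. If $t\notin S$, guess uniformly. Otherwise, run only those stages of Algorithm 2 that have $\tau_i\le\tau^-$. Their intervals have length at most $1/2$, so at most one sequence survives. If none does, guess arbitrarily. On the event $\mathcal E$ of Proposition 3 the true sequence survives, and by (5) we then have $y_i=c_i\cdot\epsilon$ for these stages.

Let $p$ be a path from $a$ to $t$ in $S$, and let $F$ be the electrical flow in $S$ with the same divergence. Then $p-F\in\operatorname{Cyc}(S)\subset W(\tau^-)$. By Lemma 2 we can write $p-F=\sum_{i:\tau_i\le\tau^-}\lambda_ic_i$. Output

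$$\hat\phi=p\cdot\check\delta-\sum_{i:\tau_i\le\tau^-}\lambda_iy_i .$$

On $\mathcal E$ this equals $\theta_t^\circ-\theta_a^\circ+F\cdot\epsilon$ modulo $2\pi$. The variable $F\cdot\epsilon$ is a centered Gaussian of variance $R_S(a,t)$. The complement of $\mathcal E$ changes the expected cosine by at most $2\eta$. ∎

At noise level $7L$, the subgraph that appears in the upper bound is contained in $S_a(\tau^-)$, and its resistances are larger. So the expected cosine of this estimator is at least the optimal one at $7L$ times the noise, less $3\eta$. This holds for every pair of nodes.

## VII. EXAMPLES

### A. The minimum cycle basis can be exponentially wasteful

We recall the screening step of MOLE2D [1, Algorithm 1]. For each coordinate not yet fixed, it forms a Gaussian confidence interval of coverage $\alpha^{1/\ell}$, conditional on the coordinates already fixed. It fixes every coordinate whose interval contains exactly one integer, and repeats. When no progress is possible, it returns the product of the sets of admissible integers.

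**Proposition 14** (A counterexample for the minimum cycle basis). *For every integer $K\ge2$ there is a graph with $m=\Theta(K^3)$ edges such that the following hold when all edges have variance $\sigma^2$.*

1) *If $\sigma\ge2\pi/\sqrt K$ and $\alpha\ge0.7$, then MOLE2D with any minimum cycle basis returns either no hypothesis or at least $4^K$ hypotheses.*
2) *If $\sigma^2\le\tau^-/3$, then Algorithm 2 returns at most one hypothesis, and has confidence $1-\eta$.*

For fixed $\eta$, both conditions hold throughout a range of $\sigma$ from order $m^{-1/6}$ to order $(\log m)^{-1/2}$.

*Proof:* Take a path with nodes $0,\dots,2K$, which we call the *backbone*. A *cable* is a chain of $2K+1$ bundles, each consisting of $2K+1$ parallel edges. A cable has length $2K+1$ and effective resistance $\sigma^2$. Attach a cable from node $i$ to node $0$ for $K\le i\le2K$, and from node $i$ to node $2K$ for $1\le i<K$. There are $2K$ cables. The two ends of each are at least $K$ apart along the backbone.

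For 1), consider the circuits of this graph. The shortest are the two-edge circuits inside bundles. Every other circuit traverses at least one whole cable. A circuit with exactly one cable has at most $4K+1$ edges, and a circuit with more has at least $4K+2$.

Modulo the two-edge circuits, the cycle space has a basis consisting of one single-cable circuit for each cable. Minimum bases are obtained by the matroid greedy algorithm. So every minimum cycle basis consists of two-edge circuits and $2K$ long circuits, each formed by one cable and the backbone segment between its ends.

The noise on the backbone is independent of all the two-edge circuits. Therefore, as long as no long coordinate has been fixed, each long coordinate has conditional variance at least $K\sigma^2/(4\pi^2)\ge1$. An interval of coverage at least $0.7$ then has length at least $2$, and contains at least two integers. So no long coordinate is ever fixed, and a nonempty output has at least $2^{2K}$ elements.

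For 2), let $S=S_0(3\sigma^2)$. By part 2) of Lemma 1, if a node $u\in S$ has $R_S(0,u)\le2\sigma^2$, then all edges at $u$ lie in $S$. Every node can be reached from node $0$ along at most two cables, whose total resistance is $2\sigma^2$. Induction over the bundles along these routes shows that every node lies in $S$ and has $R_S(0,u)\le2\sigma^2$. Hence $S=G$, so $\tau_\ell\le3\sigma^2\le\tau^-$ and $\Phi(\tau^-)=1$. ∎

### B. The two thresholds have the right order

Fix $\eta=1/10$ and let $m\to\infty$. First take two nodes joined by $m$ parallel edges of variance $V$. Every key equals $V$.

- *The threshold $\tau^-$.* Let $V=4\pi^2/\ln m$, so that $\Phi(V)=1$. The $m$ columns of $C$ are distinct. Since $C^{\mathsf T}(CPC^{\mathsf T})^{-1}C\preceq P^{-1}$, each contributes at least $e^{-2\pi^2/V}=m^{-1/2}$ to $\vartheta(1)$. By Lemma 10, at least $\alpha\sqrt m$ hypotheses are needed. So Theorem 12 requires $\tau^-=O(1/\log m)$.

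- *The threshold $\tau^+$ in Theorem 13.* Let $V=\frac12\ln m$, so that $S_0(\tau)$ is a single node for all $\tau<V$. Direct all edges from node $0$ to node $1$. The average of the $e^{\mathrm i\check\delta_e}$ has mean $m^{-1/4}e^{\mathrm i\theta_1^\circ}$ and standard deviation at most $m^{-1/2}$. Its argument is therefore a consistent estimator, and Theorem 13 requires $\tau^+=\Omega(\log m)$.

- *Failure of the linear prediction.* Let $V=2\tau^+$. The linear model predicts variance $V/m\to0$, whereas Theorem 13 gives $Q(0,1)\le\eta$.

For the threshold $\tau^+$ in Theorem 12, take connected cubic graphs of girth $g=\Omega(\log m)$ [22], with unit variances. Lemma 2 gives $\tau_1\ge g/2$, so $\Phi(\tau)\ge(g/2\tau)^{\ell/2}$ with $\ell>m/3$. On the other hand, $\mathbb E\|k^\circ\|_1\le2m$. Thus $k^\circ$ lies with probability at least $1-\eta$ in a fixed set of $e^{O(m)}$ integer vectors, and $N_{1-\eta}(1)=e^{O(m)}$. So here too $\tau^+=\Omega(\log m)$ is required.

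## VIII. CONCLUSION

For SO(2) measurements with independent wrapped Gaussian noise, one family of greedily grown subgraphs determines both the number of hypotheses that a pose graph needs and the accuracy attainable for each pair of nodes. In both cases the answer holds up to a factor $O(\log(m/\eta))$ in the noise level. The corresponding estimators use only rounding, branching and linear algebra.

Section VII-B shows that neither threshold in Theorem 12 can be improved beyond a constant factor. It does not show that every efficient algorithm must lose a logarithmic factor, and we leave that question open. We have not evaluated the algorithms experimentally, and we have not treated positions or rotations in SO(3).

## APPENDIX

We prove Lemmas 6 and 7. We first work with the weights of the XY model, using the path reversal argument of [20]. We then pass to Gaussian weights by the standard subdivision limit, which is also used in [23].

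### A. From Gaussian weights to orientations

For an integer $M\ge1$, replace each edge $e$ of $G'$ by a path of $M$ edges, each with *coupling* $J=M/r_e$. Give an integer flow on the new graph the weight $\prod I_{f}(J)/I_0(J)$. The product runs over the new edges, $f$ is the flow on the edge, and $I_k$ is the modified Bessel function.

If the divergence is supported on the nodes of $G'$, the flow is constant along each path. The path replacing $e$ then contributes

$$\omega_{e,M}(k)=\big(I_k(M/r_e)/I_0(M/r_e)\big)^M .$$

Since $I_k(J)/I_0(J)=1-k^2/(2J)+O_k(J^{-2})$, we have $\omega_{e,M}(k)\to e^{-r_ek^2/2}$ as $M\to\infty$. The Turán inequality $I_k^2\ge I_{k-1}I_{k+1}$ gives $\omega_{e,M}(k)\le\omega_{e,M}(1)^{|k|}$, so dominated convergence applies. Hence the ratios of flow sums converge to the corresponding values of $z$, and the random flow with zero divergence converges in total variation to the Gaussian flow.

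It therefore suffices to work on a fixed graph $X$ with couplings $J_e$. We drop the constant factors $I_0(J_e)$ and write

$$\tilde Z_X(q)=\sum_{\operatorname{div}f=q}\prod_eI_{f_e}(J_e).$$

For a vector $\nu$ of nonnegative integers, consider the multigraph with $\nu_e$ labelled copies of each edge $e$. Let $O_\nu(q)$ be the number of its orientations with divergence $q$. The power series of $I_k$ gives

$$\tilde Z_X(q)=\sum_\nu w(\nu)\,O_\nu(q),\qquad w(\nu)=\prod_e\frac{(J_e/2)^{\nu_e}}{\nu_e!}. \tag{8}$$

Fix a set $D$ of *terminals*, and suppose that every other node $v$ has even degree $d_v$ in the multigraph. A *wiring* pairs up the edge copies at each node outside $D$. It splits the multigraph into *strands*, each of which is closed or has both ends in $D$.

An orientation is *compatible* with a wiring if it directs every strand coherently. An orientation with zero divergence outside $D$ is compatible with exactly $\prod_{v\notin D}(d_v/2)!$ wirings. Thus, for $p$ supported on $D$,

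$$O_\nu(p)=\frac{1}{\prod_{v\notin D}(d_v/2)!}\sum_{\text{wirings }\xi}O_\xi(p), \tag{9}$$

where $O_\xi(p)$ counts the ways to direct the strands of $\xi$ so that the divergence is $p$. If some node outside $D$ has odd degree, then $O_\nu(p)=0$ for all such $p$.

### B. Proof of Lemma 6

We first show the following. If $p$ is supported on $D=B\cup\{a\}$ and $j=p(a)\ge1$, then

$$O_\nu(p)\le\sum_{b\in B}O_\nu(p-2q_{ab}). \tag{10}$$

By (9), it is enough to prove this for each wiring. Suppose that $T$ strands join $a$ to $B$. When the divergence is $p$, exactly $(T+j)/2$ of them point towards $a$. Reversing one of these, with other end $b$, changes the divergence to $p-2q_{ab}$. Afterwards $(T-j)/2+1\le(T+j)/2$ of the $T$ strands point away from $a$, so the result arises in at most that many ways. Double counting gives (10).

Now let $X$ and $Y$ be the subdivided versions of $G'$ and $H$, and let $q'$ be supported on $Y$. Expand $\tilde Z_X(q-q')\tilde Z_Y(q')$ by (8). Colour the copies from the first factor red and those from the second blue, and merge them. The identity

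$$w(\nu')w(\nu'')=w(\nu)\prod_e\binom{\nu_e}{\nu'_e},\qquad\nu=\nu'+\nu'',$$

turns the product into a sum over $\nu$ with weight $w(\nu)$. For each $\nu$ we count orientations $x$ with divergence $q$, together with a set of blue copies inside $Y$ on which $x$ has divergence $q'$.

Let $p_x$ be the divergence of the restriction of $x$ to $Y$. Reversing the blue copies is a bijection from the admissible blue sets to the orientations of $\nu|_Y$ with divergence $p_x-2q'$. Hence

$$\tilde Z_X(q-q')\,\tilde Z_Y(q')=\sum_\nu w(\nu)\sum_{x:\operatorname{div}x=q}O_{\nu|_Y}(p_x-2q'). \tag{11}$$

By the hypotheses of the lemma, $p_x$ is supported on $B\cup\{a\}$ and $p_x(a)=q(a)\ge1$. Apply (10) to $\nu|_Y$, and use (11) with $q'=0$ and with $q'=q_{ab}$. This gives

$$\tilde Z_X(q)\,\tilde Z_Y(0)\le\sum_{b\in B}\tilde Z_X(q-q_{ab})\,\tilde Z_Y(q_{ab}).$$

Divide by $\tilde Z_X(0)\tilde Z_Y(0)$ and let $M\to\infty$. Finally, $z_{G'}(q-q_{ab})\le1$ by Lemma 4. ∎

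### C. Proof of Lemma 7

On the subdivided graph $X$, choose $\nu$ and an orientation with zero divergence, each such pair having probability $w(\nu)/\tilde Z_X(0)$. Then choose a uniformly random compatible wiring with no terminals. The directed strands are closed walks. Their sum is a random flow $f$ with probability proportional to $\prod_eI_{f_e}(J_e)$.

Fix $(a,b)\in\mathcal P$ and forget the pairings at $a$ and $b$. What remains is a uniformly random compatible wiring $\xi$ with terminals $\{a,b\}$. Let $T$ be the number of its strands that join $a$ to $b$. If one of the closed walks visited both nodes, then $T>0$.

Consider a wiring with $T>0$ and $O_\xi(0)>0$. Then $T$ is even. If there are $h$ other strands, we have

$$O_\xi(0)=2^h\binom{T}{T/2}\le2\cdot2^h\binom{T}{T/2+1}=2\,O_\xi(2q_{ab}).$$

By (8) and (9), it follows that $\mathbb P(T>0)\le2\tilde Z_X(2q_{ab})/\tilde Z_X(0)$. Take a union bound over $\mathcal P$.

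It remains to return to $G'$. Erase from each closed walk its partial excursions into subdivided edges. This gives a closed walk of $G'$, possibly trivial, with the same flow and no new visits. The existence of a decomposition into closed walks as in the lemma depends only on $f$. So the bound passes to the limit $M\to\infty$. ∎
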